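# Ancestry Is the Testable Causal Structure of Sampled Diffusions under Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric causal discovery in time series relies on conditional independence tests, which in general cannot be both valid and powerful. Here, we determine what can be certified when the series is sampled from a continuous-time system. We study stationary diffusions on the $p$-dimensional torus with all coordinates recorded. The only quantitative assumptions are a known lower bound on the noise and known upper and lower bounds on the stationary density (overlap). The coefficients are smooth, but neither they nor their derivatives obey any known upper bound. We prove that lagged total effects can still be estimated at the minimax rate $n^{-1/(p+2)}$. This gives an algorithm that reports causal ancestors with finite-sample familywise error control. When edges act on drifts or noise variances, it finds every ancestor at all but a discrete set of sampling steps, without faithfulness. Conversely, at every model with additive unit noise and at every finite resolution, no valid test has power against a graph whose transitive closure contains the true graph. At such models, the two results classify all testable hypotheses about the graph. The ancestry guarantee extends to Euclidean state spaces under a weighted overlap condition. Without overlap, for $p\ge3$, no valid finite-precision test of ancestry has power.

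## 1 Introduction

A causal functional connectome is useful only if its edges can be trusted. Biswas, Sripada, Mukherjee and Abbasi-Asl [1] proposed the CITS algorithm to infer such graphs from high-resolution recordings without a parametric model. They prove consistency for each fixed process under faithfulness, and they name the accuracy and power of the underlying conditional independence tests as a limitation. Pointwise consistency does not bound the chance that an edge reported from a given recording is false.

Such a bound faces two obstacles. First, Shah and Peters [2] showed that a conditional independence test valid for all continuous distributions has no power. Uniformly valid tests therefore assume a model, a smoothness bound, or a convergence rate for some regression [3–6]. Second, neural dynamics run in continuous time, so influence can travel along several edges between two samples [7,8]. This raises the question of which causal conclusions, if any, a finely sampled recording supports when the mechanisms are unrestricted.

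We answer this question for diffusions with nondegenerate noise whose stationary density is bounded above and below by known constants. The density condition is a version of the overlap assumption of causal inference. It concerns the state at a single instant and involves no derivatives.

Continuous time removes the first obstacle. The transition kernel has one square-integrable derivative, with a bound that does not depend on the drift (Lemma 1). As a result, total effects can be estimated and ancestors certified, uniformly over all mechanisms (Theorems 1–3).

The second obstacle survives every finite increase in resolution. On the torus with unit noise, a network can imitate any dynamics on its transitive closure (Theorem 4). Hence ancestry is exactly what can be certified there (Corollary 1). Finally, we show that the positive result needs both overlap and the continuous-time mechanism (Section 4). Earlier work is reviewed in **Supplementary S1**.

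## 2 A Framework for Certifying Ancestry in High-Resolution Time Series

The framework has three parts: a structural model, a regularity bound for its lagged responses, and an algorithm that thresholds the estimated responses.

### 2.1 Continuous-Time Structural Causal Model

Let $p\ge2$ and $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, with Lebesgue measure normalized to mass one. We consider the structural equations [9]

$$dX_{v,t}=b_v(X_t)\,dt+\sigma_v(X_t)\cdot dW_t,\qquad v=1,\dots,p. \tag{1}$$

Here $W$ is a multivariate Brownian motion, the coefficients are $C^\infty$, and $a=\sigma\sigma^\top$ is positive definite. Different nodes may share noise. The model has *unit noise* if $\sigma=I$.

The process has a unique stationary density $\rho$, a smooth positive transition density $p_t(x,y)$, a semigroup $P_t$ and a generator $L$. We observe the stationary process at times $0,h,\dots,nh$. The norms of $L^2(dx)$ and $L^2(\rho)$ are written $\|\cdot\|$ and $\|\cdot\|_\rho$.

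**Definition 1.** The *causal graph* $G$ has an edge $u\to v$, for $u\ne v$, if $(b_v,\sigma_v)$ depends on $x_u$. For any directed graph $H$, the *transitive closure* $H^*$ has an edge $u\to v$, for $u\neq v$, if $H$ has a directed path from $u$ to $v$. We call $u$ an *ancestor* of $v$ if $u\to v$ is in $G^*$.

The graph $G$ is the continuous-time counterpart of the rolled graph in [1]. Cycles are allowed, and every node may depend on itself.

**Definition 2.** For $K>1$, the class $\mathcal M_K$ consists of all models (1) with

$$a(x)\succeq K^{-1}I\quad\text{(noise floor)},\qquad K^{-1}<\rho(x)<K\quad\text{(overlap)}.$$

This class is unbounded in its coefficients. For example, it contains every unit-noise model with a divergence-free drift.

We say that *the edges are visible* if, for every edge $u\to v$, at least one of $b_v$ and $a_{vv}$ depends on $x_u$. This always holds when $\sigma$ is constant or diagonal. It is needed for power only.

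### 2.2 Regularity of Lagged Responses

**Lemma 1 (Drift-Free Gradient Bound).** *For every model in $\mathcal M_K$ and every $h>0$, the kernel $k_h(x,y)=p_h(x,y)/\rho(y)$ satisfies*

$$\iint|\nabla_xk_h(x,y)|^2\rho(y)\,dy\,dx\le R^2:=\frac{4K^2}{h}\Big(1+\frac{32pK^3}{h}\Big)^{p/2}.$$

*In particular, $\|\nabla P_h\varphi\|\le R\|\varphi\|_\rho$ for all $\varphi\in L^2(\rho)$.*

*See Supplementary S2.1 for the proof.*

Put $\psi_v(x)=e^{ix_v}$. The *response* of node $v$ and the *total effect* of $u\neq v$ on $v$ are

$$m_v(x)=\mathbb E[\psi_v(X_h)\mid X_0=x],\qquad D_{uv}=\|m_v-\mathcal A_um_v\|,$$

where $\mathcal A_u$ averages over $x_u$. The total effect has an interventional meaning. If we start from a uniform state and reset node $u$ to an independent uniform value, the mean squared change in the response of $v$ is $2D_{uv}^2$.

### 2.3 The Ancestry Algorithm

**Oracle Version.** An oracle lists the pairs with $D_{uv}>0$ and returns their transitive closure. Call a set of sampling steps *discrete* if it meets every bounded interval in finitely many points.

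**Lemma 2.** *If $u$ is not an ancestor of $v$, then $D_{uv}=0$ for every $h$. If the edges are visible, the oracle returns $G^*$ for all $h$ outside a discrete set that depends on the model.*

*See Supplementary S2.2 for the proof.*

**Sample Version.** Define

$$\delta_n^2=\min_{M\in\mathbb N}\Big\{\frac{4K^2R^2}{M^2}+4K\Big(3+\frac{4K^3}{h}\Big)\frac{M^p}{n}\Big\},\qquad \tau_n=\delta_n\sqrt{p/\alpha}. \tag{2}$$

> **Algorithm 1.**
> **Input:** the samples, the constant $K$, the step $h$ and a level $\alpha\in(0,1)$.
>
> 1. Divide $\mathbb T^p$ into $M^p$ equal cubes, where $M$ attains the minimum in (2).
> 2. On each cube $Q$, let $\hat m_v$ be the average of $\psi_v(X_{(j+1)h})$ over those $j<n$ with $X_{jh}\in Q$. Set $\hat m_v=0$ on unvisited cubes.
> 3. List the pairs $u\ne v$ with $\|\hat m_v-\mathcal A_u\hat m_v\|>\tau_n$.
>
> **Output:** the transitive closure $\hat G_n$ of the listed pairs.

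The algorithm does not search over conditioning sets.

### 2.4 Theoretical Guarantees

**Theorem 1 (Minimax Estimation of Responses).** *There are constants $c,C>0$, depending only on $p,K,h$, such that for all $n$ and $v$,*

$$c\,n^{-2/(p+2)}\le\inf_{\tilde m}\sup_{\mathcal M_K}\mathbb E\|\tilde m-m_v\|^2\le\sup_{\mathcal M_K}\mathbb E\|\hat m_v-m_v\|^2\le\delta_n^2\le C\,n^{-2/(p+2)}.$$

*The infimum is over all estimators.*

**Theorem 2 (Certified Ancestry).** *For every model in $\mathcal M_K$ and all $h$ and $n$, with probability at least $1-\alpha$,*

- *$\hat G_n\subseteq G^*$, and*
- *$\hat G_n$ contains every pair with $D_{uv}>2\tau_n$.*

*If the edges are visible and $h$ avoids the discrete set of Lemma 2, then $\mathbb P(\hat G_n\supseteq G^*)\to1$. In that case the choice $\alpha=1/\log n$ gives $\mathbb P(\hat G_n=G^*)\to1$.*

*See Supplementary S2.3 for both proofs.*

The torus is a standard setting for inference on diffusions [10], but the ancestry guarantee does not depend on it. Let $\mathcal E_K$ be the class of stationary, non-explosive models (1) on $\mathbb R^p$ such that $a\succeq K^{-1}I$ and

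$$K^{-1}\mu\le\rho\le K\mu,\qquad\int\big(|x|\mu+|\nabla\mu|\big)\,dx\le K \tag{3}$$

for some probability density $\mu\in W^{1,1}$. The density $\mu$ need not be known.

Each stable linear system with nondegenerate additive noise belongs to $\mathcal E_K$ for large $K$. So does each leaky recurrent network with such noise and a bounded smooth activation. In both cases one can take $\mu=\rho$, since a drift in $L^2(\rho)$ gives $\rho$ finite Fisher information [11].

**Theorem 3 (Euclidean State Space).** *For all $K,h,\alpha$ there are estimators $\tilde G_n$ such that $\mathbb P(\tilde G_n\subseteq G^*)\ge1-\alpha$ for every $n$ and every model in $\mathcal E_K$. If the edges are visible, then $\mathbb P(\tilde G_n\supseteq G^*)\to1$ for all $h$ below a model-dependent threshold.*

*See Supplementary S2.4 for the proof.*

## 3 No Test Certifies More Than Ancestry at a Unit-Noise Model

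We return to the torus. For a fixed model, direct effects are of order $h$ and indirect effects are $O(h^2)$. This suggests that fast sampling should separate them. The next theorem shows that it never does so uniformly.

**Theorem 4 (A Graph Imitates Its Transitive Closure).** *Fix a graph $H$, a step $h>0$, and a unit-noise model in $\mathcal M_K$ whose graph is contained in $H^*$. There are unit-noise models in $\mathcal M_K$, each with graph exactly $H$, whose laws of $(X_0,X_h,\dots,X_{nh})$ converge in total variation to that of the given model, for every $n$.*

*See Supplementary S2.5 for the proof.*

The construction uses a path $u\to w\to v$. Node $u$ slightly changes how long $X_w$ stays in the different parts of a fine periodic pattern. Node $v$ responds strongly to that pattern. The net result is an effect of $u$ on $v$ that leaves almost no trace in the samples of $w$.

Theorems 2 and 4 together classify hypotheses about the graph. For a family $\mathcal H$ of graphs, a test of "$G\in\mathcal H$" has *level $\alpha$* if it rejects with probability at most $\alpha$ under every model in $\mathcal M_K$ whose graph lies in $\mathcal H$.

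**Corollary 1 (The Testable Hypotheses).** *Let $\mathcal H$ be any nonempty family of graphs. Consider a unit-noise model in $\mathcal M_K$ with graph $G$.*

*(i) If $G\subseteq H^*$ for some $H\in\mathcal H$, then for all $h$ and $n$, every level-$\alpha$ test has power at most $\alpha$ at this model.*

*(ii) Otherwise, consider the test that rejects when $\hat G_n\not\subseteq H^*$ for every $H\in\mathcal H$. It has level $\alpha$ for all $h$ and $n$. Its power at this model tends to one for all $h$ outside a discrete set.*

*Proof.* Part (i) follows from Theorem 4, because rejection probabilities are continuous in total variation. For (ii), under a null model with graph $H$ we have $\hat G_n\subseteq H^*$ with probability at least $1-\alpha$. Under the given model, $\hat G_n\supseteq G$ with probability tending to one. ∎

**Remark 1.** At unit-noise models, one can therefore certify that $u$ influences $v$, that the network contains feedback, or that a proposed causal order is wrong. When $p\ge3$, one can never certify that a given edge is direct, since the complete graph with that edge removed has complete transitive closure. Sparsity does not help. A single directed ring through all the nodes, in any order, cannot be rejected with power above $\alpha$.

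## 4 The Guarantee Needs Both Overlap and Continuous Time

**Theorem 5 (Failure without Overlap).** *Let $p\ge3$, and fix a node $u$, a step $h$ and a sample size $n$. The sampled law of any model (1) on $\mathbb T^p$ is a weak limit of sampled laws of unit-noise models in which $u$ has no children.*

*Consequently, suppose a test of "$u$ is not an ancestor of $v$" has level $\alpha$ over all unit-noise models. If its rejection region is open, or if it uses only the data rounded to a fixed grid, then its power is at most $\alpha$ at every model.*

Overlap is also insufficient in the discrete-time model of [1]. The following example adapts the digit-encoding idea of [2].

**Proposition 1 (Failure in Discrete Time).** *Consider stationary first-order structural models for $(U_t,V_t)\in\mathbb T^2$, with concurrent edges allowed and with stationary and transition densities in $[1/4,9/4]$. There is such a model with an edge $U\to V$ at which, for every $n$, every level-$\alpha$ test of "$U$ is not an ancestor of $V$" has power at most $\alpha$.*

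*See Supplementary S2.6 and S2.7 for the proofs.*

## Discussion

For sampled diffusions, the regularity needed for conditional independence testing follows from noise and overlap. Algorithm 1 is a lag-one test of the kind used by CITS, conditioned on all other nodes, and it has a valid threshold whatever the mechanisms are. Its output should be read as a graph of ancestors. By Corollary 1, a claim that one of its edges is direct needs further assumptions or interventions.

The results have several limitations. The constant $K$ must be supplied. The constants grow quickly with $p$, and Theorem 1 shows that the dimension-dependent rate is unavoidable for estimating responses. We do not claim that this rate is optimal for testing. Unrecorded ancestors are not covered.

Theorem 4 is proved for the torus, unit noise and finitely many samples. Its imitating drifts are large and oscillate rapidly, so a known bound on the drift would exclude them. We make no claim about continuously observed paths.

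# Supplementary Material

## S1 Error Control in Causal Discovery: A Review

The gap between pointwise and uniform guarantees in causal discovery was emphasized in [12]. The hardness theorem of [2] was extended to functional data in [13], and a topological treatment of finite-precision tests appears in [14]. Positive results impose smoothness on conditional distributions [3,4]. Tests of local independence impose convergence rates on nuisance estimators [5,6], and [6] verifies these rates for linear diffusions. Constraint-based discovery for stochastic differential equations is developed in [15,16], given an oracle or a consistent test on path space.

The closest work in aim is ancestor regression [17], which gives asymptotic error control for ancestors in linear structural equation models. It has long been known that sampling mixes direct and indirect effects [7,8]. Nonparametric estimation for diffusions is usually studied under smoothness bounds on the coefficients [10,18]. We are not aware of an earlier uniformly valid ancestry test under a noise floor and overlap alone, or of a classification like Corollary 1.

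Several of our tools are classical. The differential inequality in Lemma 1 is a Hilbert–Schmidt form of Nash's argument [19], whose insensitivity to incompressible drifts is well known [20]. We combine it with a monotonicity property to bound the gradient at a fixed lag. Theorems 4 and 5 use periodic homogenization [21]. The paired sine and cosine terms in Theorem 4 are a spatial analogue of oscillatory controls [22].

## S2 Proofs of the Theoretical Guarantees

We use two facts for models in $\mathcal M_K$. First, $L(\varphi^2)=2\varphi L\varphi+\nabla\varphi^\top a\nabla\varphi$ and $\int L(\varphi^2)\rho=0$. Hence

$$\frac{d}{dt}\|P_t\varphi\|_\rho^2\le-K^{-2}\|\nabla P_t\varphi\|^2. \tag{4}$$

Second, let $\Pi_M$ be the orthogonal projection in $L^2(\rho)$ onto functions that are constant on each of $M^p$ equal cubes. The Poincaré inequality on a cube of side $2\pi/M$ gives

$$\|\varphi-\Pi_M\varphi\|_\rho^2\le4KM^{-2}\|\nabla\varphi\|^2. \tag{5}$$

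Both inequalities extend to complex $\varphi$ by taking real and imaginary parts.

### S2.1 Proof of Lemma 1

For $t>0$ define

$$F(t)=\iint k_t(x,y)^2\rho(x)\rho(y)\,dx\,dy,\qquad E(t)=\iint|\nabla_xk_t(x,y)|^2\rho(y)\,dx\,dy.$$

Both are finite and smooth in $t$, because the kernel is smooth. They are the squared Hilbert–Schmidt norms of $P_t:L^2(\rho)\to L^2(\rho)$ and $\nabla P_t:L^2(\rho)\to L^2(dx)$. They have three properties.

(a) $F'\le-E/K^2$. The function $k_t(\cdot,y)$ solves the backward equation, so (4) applies to it. Integrate against $\rho(y)\,dy$.

(b) $E$ is nonincreasing. Indeed $\nabla P_{t+s}=(\nabla P_t)P_s$, and composing with a contraction of $L^2(\rho)$ cannot increase a Hilbert–Schmidt norm.

(c) $F\le M^p+4KM^{-2}E$ for every integer $M\ge1$. Split $P_t$ into $\Pi_MP_t$ and $(I-\Pi_M)P_t$, which have orthogonal ranges. The first is a contraction of rank at most $M^p$. The second is controlled by (5).

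Let $z=F/2$. When $z\ge1$, take $M=\lfloor z^{1/p}\rfloor\ge z^{1/p}/2$ in (c). This gives $E\ge z^{1+2/p}/(16K)$. By (a),

$$(z^{-2/p})'\ge\frac1{16pK^3}\qquad\text{whenever }z\ge1.$$

Since $z$ is nonincreasing, $z(t)\ge1$ implies that this inequality holds throughout $(0,t]$. Therefore, for all $t>0$,

$$F(t)\le2(1+16pK^3/t)^{p/2}. \tag{6}$$

Finally, (b) and (a) give

$$\frac h2E(h)\le\int_{h/2}^hE(t)\,dt\le K^2F(h/2).$$

With (6), this proves $E(h)\le R^2$. The last claim follows because an operator norm is at most the Hilbert–Schmidt norm. ∎

### S2.2 Proof of Lemma 2

Let $A$ consist of $v$ and its ancestors. The equations (1) for the nodes in $A$ involve only $X_A$. By uniqueness of solutions, $m_v$ depends only on $x_A$. This proves the first claim, and shows that the oracle's output is contained in $G^*$.

Now let $u\to v$ be a visible edge. Since $L\psi_v=(ib_v-a_{vv}/2)\psi_v$,

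$$(I-\mathcal A_u)P_h\psi_v=h\,\psi_v\,(I-\mathcal A_u)(ib_v-a_{vv}/2)+O(h^2).$$

This is nonzero for all small $h>0$. The operator $-L$ is associated with a closed sectorial form on $H^1(\mathbb T^p)$, so $P_h$ is a holomorphic semigroup on $L^2$ [23, Chapters VI and IX]. The left side is therefore real analytic in $h>0$, and its zeros form a discrete set.

Outside the union of these finitely many sets, the oracle lists every edge of $G$. Its output is then $G^*$. ∎

### S2.3 Proofs of Theorems 1 and 2

**Upper bound.** If $\int\varphi\rho=0$, the Poincaré inequality on the torus gives $\|\varphi\|_\rho^2\le K\|\nabla\varphi\|^2$. By (4),

$$\|P_t\varphi\|_\rho\le e^{-t/(2K^3)}\|\varphi\|_\rho. \tag{7}$$

Fix a cube $Q$ and put $\xi_j=1_Q(X_{jh})\psi_v(X_{(j+1)h})$. For $j\ge1$, the conditional mean of $\xi_j$ given the path up to time $h$ is $P_{(j-1)h}(1_Qm_v)(X_h)$. By (7) and Cauchy–Schwarz,

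$$|\operatorname{Cov}(\xi_0,\xi_j)|\le\rho(Q)\,e^{-(j-1)h/(2K^3)}.$$

Hence $s_Q=n^{-1}\sum_{j<n}\xi_j$ has variance at most $(3+4K^3/h)\rho(Q)/n$. The same bound holds for $r_Q=n^{-1}\sum_{j<n}1_Q(X_{jh})$.

On $Q$ we have $s_Q=r_Q\hat m_v$ and $\mathbb Es_Q=\rho(Q)\Pi_Mm_v$. Thus

$$\rho(Q)(\hat m_v-\Pi_Mm_v)=\hat m_v(\mathbb Er_Q-r_Q)+(s_Q-\mathbb Es_Q).$$

Since $|\hat m_v|\le1$, squaring, dividing by $\rho(Q)$ and summing over cubes gives

$$\mathbb E\|\hat m_v-\Pi_Mm_v\|_\rho^2\le4(3+4K^3/h)M^p/n.$$

Lemma 1 and (5) give $\|m_v-\Pi_Mm_v\|_\rho^2\le4KR^2/M^2$. The two errors are orthogonal in $L^2(\rho)$, and $\|\cdot\|^2\le K\|\cdot\|_\rho^2$. Therefore $\mathbb E\|\hat m_v-m_v\|^2\le\delta_n^2$. Taking $M=\lceil n^{1/(p+2)}\rceil$ in (2) gives the stated rate.

**Lower bound.** Fix a volume-preserving diffeomorphism $\Theta$ of the open unit cube with three properties:

- it equals the identity outside a compact subset;
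- $\Theta_v(x)\not\equiv x_v$;
- $\|D\Theta\|_{\rm op}^2\le K$ everywhere.

The short-time flow of a suitable compactly supported divergence-free field has these properties, since $p\ge2$ and $K>1$.

For $M\ge2$ and $\epsilon\in\{0,1\}^{M^p}$, define $\Theta^\epsilon$ on $\mathbb T^p$ cube by cube. It is a rescaled copy of $\Theta$ on $Q$ if $\epsilon_Q=1$, and the identity on $Q$ otherwise. Let $X=(\Theta^\epsilon)^{-1}(B)$, where $B$ is stationary Brownian motion on $\mathbb T^p$.

By Itô's formula, $X$ is a model (1) with $a\succeq K^{-1}I$ and $\rho=1$. If $g_h$ is the heat kernel, then

$$p_h(x,y)=g_h\big(\Theta^\epsilon(y)-\Theta^\epsilon(x)\big),\qquad m_v(x)=e^{-h/2}e^{i\Theta^\epsilon_v(x)}.$$

Flip one bit $\epsilon_Q$. The response changes only on $Q$, by at least $cM^{-p-2}$ in squared norm. The transition density changes by at most $CM^{-1}(1_Q(x)+1_Q(y))$, and it is bounded below by $\min g_h>0$. Bounding the Kullback–Leibler divergence of each step by its $\chi^2$ divergence, the two sampled laws have divergence at most $CnM^{-p-2}$.

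Choose $M$ of order $n^{1/(p+2)}$, large enough that this divergence is at most $1/2$. Assouad's lemma [24, Theorem 2.12] then bounds the minimax risk below by $c'M^p\cdot M^{-p-2}$. This proves Theorem 1.

**Proof of Theorem 2.** By Markov's inequality and a union bound, $\max_v\|\hat m_v-m_v\|\le\tau_n$ with probability at least $1-\alpha$. The operator $I-\mathcal A_u$ is an orthogonal projection in $L^2(dx)$. On this event, every statistic in Step 3 is therefore within $\tau_n$ of $D_{uv}$. Lemma 2 and the transitivity of $G^*$ give both finite-sample claims.

The statistics converge in probability to $D_{uv}$. Also $\tau_n\to0$, both for fixed $\alpha$ and for $\alpha=1/\log n$. Lemma 2 now gives the limiting claims. ∎

### S2.4 Proof of Theorem 3

Here $\|\cdot\|_1$ is the norm of $L^1(\rho)$, and constants depend only on $p,K,h$. Divide each axis into two half-lines and the intervals of length $1/k$ in $[-k,k]$. Let $\mathcal Q_k$ be the product partition, and let $\Lambda_k$ average over its cells with respect to $\mu$. By (3), $\Lambda_k$ has norm at most $K^2$ on $L^1(\rho)$.

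**Step 1: uniform approximation of the response.** Let $\varphi$ be smooth with $|\varphi|\le1$. On a bounded cell $Q$, the function $(\varphi-\Lambda_k\varphi)\mu$ has integral zero. The $L^1$ Poincaré inequality gives

$$\int_Q|\varphi-\Lambda_k\varphi|\,\mu\le\frac Ck\int_Q\big(|\nabla\varphi|\mu+2|\nabla\mu|\big).$$

The unbounded cells have total $\mu$-mass at most $K/k$. Therefore

$$\|\varphi-\Lambda_k\varphi\|_1\le C(1+\|\nabla\varphi\|_\rho)/k. \tag{8}$$

For bounded measurable $\varphi$, the function $P_s\varphi$ is smooth for $s>0$. Itô's formula for the martingale $P_{h-s}\varphi(X_s)$ gives

$$\int_0^h\|\nabla P_s\varphi\|_\rho^2\,ds\le K\|\varphi\|_\rho^2. \tag{9}$$

Fix an integer $l$. For $0<s<h$ put $\varphi_s=P_{h-s}\psi_v$ and $g_s=P_s\Lambda_l\varphi_s$. Then $|g_s|\le1$. Since $m_v=P_s\varphi_s$ and $P_s$ contracts $L^1(\rho)$,

$$\|m_v-g_s\|_1\le\frac Cl\big(1+\|\nabla\varphi_s\|_\rho\big),\qquad\|\nabla g_s\|_\rho\le\sum_{Q\in\mathcal Q_l}\|\nabla P_s1_Q\|_\rho.$$

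Also $\|m_v-\Lambda_km_v\|_1\le(1+K^2)\|m_v-g_s\|_1+\|g_s-\Lambda_kg_s\|_1$. Apply (8) to $g_s$ and average over $s$ using (9). We obtain

$$\|m_v-\Lambda_km_v\|_1\le\varepsilon_k:=\min_lC\Big(\frac1l+\frac{|\mathcal Q_l|}{k}\Big),\qquad\varepsilon_k\to0. \tag{10}$$

We choose $C$ so that (10) also holds in every dimension below $p$.

**Step 2: validity.** Define

$$S_k^{uv}=\min_c\frac1n\sum_{Q\in\mathcal Q_k}\Big|\sum_{j<n}1_Q(X_{jh})\big(\psi_v(X_{(j+1)h})-c_Q\big)\Big|.$$

The minimum is over step functions $c$ on $\mathcal Q_k$ with $|c|\le1$ that do not depend on $x_u$.

Suppose $u$ is not an ancestor of $v$. The subsystem formed by $v$ and its ancestors is itself a diffusion. It has the same noise floor and satisfies (3) with the marginal of $\mu$. Applying (10) to it gives an admissible $c$ with $\|m_v-c\|_1\le\varepsilon_k$.

For each cell, the sum $\sum_{j<n}1_Q(X_{jh})\big(\psi_v(X_{(j+1)h})-m_v(X_{jh})\big)$ is a martingale with second moment at most $n\rho(Q)$. By Cauchy–Schwarz,

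$$\mathbb ES_k^{uv}\le\varepsilon_k+\sqrt{|\mathcal Q_k|/n}.$$

Choose $k_i$ with $\varepsilon_{k_i}\le4^{-i}$. List the pair $(u,v)$ if, for some $i\ge1$,

$$S_{k_i}^{uv}>\frac{p^22^i}{\alpha}\Big(4^{-i}+\sqrt{|\mathcal Q_{k_i}|/n}\Big).$$

Let $\tilde G_n$ be the transitive closure of the list. Markov's inequality and a union bound give $\mathbb P(\tilde G_n\subseteq G^*)\ge1-\alpha$.

**Step 3: power.** The probability of leaving a unit ball around the starting point by time $h$ is $o(h)$. Hence $(P_h\psi_v-\psi_v)/h\to L\psi_v$ pointwise. For a visible edge $u\to v$ and all small $h$, the continuous function $m_v$ therefore depends on $x_u$. Since $\rho>0$, its $L^1(\rho)$ distance $d$ from the functions not depending on $x_u$ is positive.

The sampled chain has a positive transition density, so it is ergodic. Thus, almost surely,

$$S_k^{uv}\to\min_c\sum_Q\Big|\int_Q(m_v-c)\rho\Big|\ge d-2\varepsilon_k.$$

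The inequality holds because, by (10), the cellwise $\rho$-average of $m_v$ is within $2\varepsilon_k$ of $m_v$. The $i$th threshold tends to $p^22^{-i}/\alpha$. Taking $i$ large shows that the edge is eventually listed. ∎

### S2.5 Proof of Theorem 4

For smooth drifts with unit noise, define the pseudometric

$$d(b,b')=\|\rho_b-\rho_{b'}\|_\infty+\|p^b_h-p^{b'}_h\|_{L^2(\mathbb T^{2p})}.$$

**Lemma 3.** *Let $b_N$ and $b$ be smooth drifts. Suppose that*

$$\tfrac12\Delta+b_N\cdot\nabla=\omega_N^{-1}\operatorname{div}(A_N\nabla\,\cdot\,)+\beta_N\cdot\nabla,$$

*where the coefficients are smooth and $\omega_N\to1$, $A_N\to I/2$ and $\beta_N\to b$ uniformly. The matrices $A_N$ need not be symmetric. Then $d(b_N,b)\to0$.*

*Proof.* **Stationary densities.** Fix $q>p$. Let $Y$ be the space of distributions in $W^{-1,q}(\mathbb T^p)$ with mean zero. Define $T_N:W^{1,q}\to Y\times\mathbb R$ by

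$$T_Ng=\Big(\operatorname{div}(A_N^\top\nabla g-\omega_N\beta_Ng),\ \int\omega_Ng\Big).$$

Stationarity says that $T_N(\rho_N/\omega_N)=(0,1)$. The operators $T_N$ converge in norm to $Tg=(\frac12\Delta g-\operatorname{div}(bg),\int g)$.

The map $g\mapsto(\frac12\Delta g,\int g)$ is an isomorphism by the Calderón–Zygmund estimates, and $T$ is a compact perturbation of it. Moreover $T$ is injective, since every solution of $L^*g=0$ is a multiple of $\rho$. So $T$ is invertible. It follows that $\rho_N/\omega_N\to\rho$ in $W^{1,q}$, and hence $\rho_N\to\rho$ uniformly.

**Semigroups.** For smooth real $\varphi$, put $f_t=P_t\varphi$ and $e_t=P^N_t\varphi-f_t$. Then

$$\omega_N\partial_te=\operatorname{div}(A_N\nabla e)+\omega_N\beta_N\cdot\nabla e+r_N,$$

where

$$r_N=\operatorname{div}\big((A_N-I/2)\nabla f\big)+(\omega_N\beta_N-b)\cdot\nabla f+(1-\omega_N)\partial_tf.$$

The remainder $r_N$ tends to zero in $H^{-1}$, uniformly on $[0,h]$. Multiply by $e$, integrate by parts and apply Young's inequality. For large $N$,

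$$\frac d{dt}\int\omega_Ne^2\le C\int\omega_Ne^2+C\|r_N\|_{H^{-1}}^2.$$

Since $e_0=0$, Gronwall's lemma gives $P_h^N\varphi\to P_h\varphi$ in $L^2$.

**Kernels.** For large $N$ the models lie in a common class $\mathcal M_{K'}$. So do their time reversals, which have unit noise, drift $\nabla\log\rho_N-b_N$ and kernel $k^N_h(y,x)$. By Lemma 1 and (6), the kernels $k_h^N$ are bounded in $H^1(\mathbb T^{2p})$. They are therefore precompact in $L^2$. The previous two steps identify every limit point as $k_h$. Thus $p_h^N\to p_h$ in $L^2$. ∎

Taking $\omega_N=1$ and $A_N=I/2$ shows that uniform convergence of drifts implies convergence in $d$.

**Lemma 4.** *Let $u,w,v$ be distinct, and let $b^0(x)$, $f(x_u)$ and $c(x)$ be smooth. With $\mathbf e_v$ the $v$th unit vector, put*

$$b_N=b^0+\sqrt N\,f\cos(Nx_w)\,\mathbf e_w+\sqrt N\,c\sin(Nx_w)\,\mathbf e_v,\qquad N\in\mathbb N.$$

*Then $d(b_N,\ b^0+fc\,\mathbf e_v)\to0$.*

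*Proof.* Define

$$\omega_N=\exp\Big(\frac{2f\sin(Nx_w)}{\sqrt N}\Big),\qquad S_N=-\frac{c\cos(Nx_w)}{\sqrt N}-\frac{fc\sin(2Nx_w)}{2N},$$

and $A_N=\frac12\omega_NI+S_N(\mathbf e_w\mathbf e_v^\top-\mathbf e_v\mathbf e_w^\top)$. Then $\omega_N\to1$ and $A_N\to I/2$ uniformly. Direct differentiation gives

$$\omega_N^{-1}\operatorname{div}(A_N\nabla\varphi)=\tfrac12\Delta\varphi+\Big[\tfrac12\nabla\log\omega_N+\frac{\partial_wS_N}{\omega_N}\mathbf e_v-\frac{\partial_vS_N}{\omega_N}\mathbf e_w\Big]\cdot\nabla\varphi.$$

The three terms in the bracket satisfy, uniformly in $x$,

$$\tfrac12\nabla\log\omega_N=\sqrt Nf\cos(Nx_w)\,\mathbf e_w+O(N^{-1/2}),\qquad\frac{\partial_vS_N}{\omega_N}=O(N^{-1/2}),$$

$$\frac{\partial_wS_N}{\omega_N}=\sqrt Nc\sin(Nx_w)-2fc\sin^2(Nx_w)-fc\cos(2Nx_w)+O(N^{-1/2}).$$

Since $2\sin^2\theta+\cos2\theta=1$, the bracket equals $b_N-b^0-fc\,\mathbf e_v+O(N^{-1/2})$. Lemma 3 applies with $\beta_N=b^0+fc\,\mathbf e_v+O(N^{-1/2})$. ∎

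**Completion of the proof.** Let $\mathcal D(H)$ be the set of smooth drifts whose graph is contained in $H$. Suppose $H$ contains $u\to w\to v$ with $u\ne v$, but not $u\to v$. Let $H'$ be $H$ with this edge added. We claim that $\mathcal D(H)$ is $d$-dense in $\mathcal D(H')$.

Given a drift in $\mathcal D(H')$, approximate its $v$th coordinate uniformly by trigonometric polynomials in the same variables. It then suffices to treat drifts of the form

$$\bar b+\sum_{j=1}^Jf_j(x_u)\,c_j(x)\,\mathbf e_v,$$

where $\bar b\in\mathcal D(H)$ and each $c_j$ depends only on $x_v$ and the $H$-parents of $v$.

Apply Lemma 4 to the last summand, with $b^0$ the sum of the other terms. Both oscillating terms lie in $\mathcal D(H)$, because $H$ contains $u\to w$ and $w\to v$. The drift is therefore a $d$-limit of drifts of the same form with $J-1$ summands. Induction on $J$ proves the claim.

Finitely many such additions turn $H$ into $H^*$. Hence $\mathcal D(H)$ is dense in $\mathcal D(H^*)$.

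To make the graph exactly $H$, add $t\sum_{(u\to v)\in H}\sin(x_u)\,\mathbf e_v$ to each approximating drift. Any given edge is absent for at most one value of $t$, so $t$ can be taken arbitrarily small.

Uniform convergence of the stationary densities preserves the strict overlap bounds. The approximating models therefore eventually lie in $\mathcal M_K$. Their sampled laws differ from the target in total variation by at most $\|\rho_N-\rho\|_{L^1}+nK\|p_h^N-p_h\|_{L^1}$, which tends to zero. ∎

### S2.6 Proof of Theorem 5

Write $x=(z,x_u)$ with $z\in\mathbb T^{p-1}$. By the ergodic theorem, the target law is weakly approximated by the law of $(x^I,\dots,x^{I+n})$. Here $x^0,\dots,x^{J-1}$ is a long realization, $I$ is uniform, and indices are taken modulo $J$. Perturb the points so that the $z^j$ are distinct, and choose small disjoint open balls $B_j$ around them, with disjoint closures.

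**Step 1: a flow that visits the balls in order.** Cut $\mathbb T^{p-1}$ into $J$ equal slabs along its first axis. A translation flow carries each slab to the next in time $h$. In each slab, viewed as an open box, choose a closed box $C_j$ holding a fraction $1-\epsilon$ of its volume.

There is a diffeomorphism $\Phi$ with $\Phi(C_j)\subset B_j$ for all $j$. To construct it, first shrink each $C_j$ sufficiently towards its centre. Then apply a diffeomorphism that sends the centres to the $z^j$, which exists because $p-1\ge2$.

Pushing the flow forward by $\Phi$ gives a smooth field $V$ with a smooth positive invariant density $\nu$. With probability at least $1-(n+1)\epsilon$, its stationary samples lie in $B_I,\dots,B_{I+n}$, with $I$ uniform.

**Step 2: small noise.** For $0<\kappa<1$, consider

$$dZ=\beta(Z)\,dt+\sqrt\kappa\,dW,\qquad\beta=V+\tfrac\kappa2\nabla\log\nu. \tag{11}$$

This diffusion has stationary density $\nu$, and it converges weakly to the flow as $\kappa\to0$. Fix a small $\kappa$.

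**Step 3: unit noise.** Choose a smooth $\omega>0$ on $\mathbb T$ with $\int\omega=1$ and $\int\omega^{-1}=1/\kappa$. Let $Z^N$ be the stationary solution of

$$dZ_i=\Big[\frac{N\omega'(NZ_i)}{2\omega(NZ_i)}+\frac{\beta_i(Z)}{\omega(NZ_i)}\Big]dt+dW_i.$$

Put $Y_i=\int_0^{Z_i}\kappa/\omega(Ns)\,ds=Z_i+O(1/N)$ and $\theta_i(t)=\int_0^t\kappa/\omega(NZ_{i,s})^2\,ds$. By Itô's formula, $dY_i=\beta_i(Z)\,d\theta_i+dM_i$, where the $M_i$ are orthogonal martingales with brackets $\kappa\theta_i$.

The equation $(\omega\chi')'/(2\omega)=\kappa/\omega^2-1$ has a smooth periodic solution, since its right side has $\omega$-mean zero. Itô's formula for $N^{-2}\chi(NZ_i)$ shows that $\theta_i(t)\to t$ in probability, locally uniformly in $t$.

The coefficients of $Y$ are bounded uniformly in $N$, so its laws are tight. Every limit is a stationary solution of the martingale problem for (11). Hence $Z^N$ converges weakly to that solution. Fix a large $N$, and write $b_Z$ and $\rho_Z$ for the drift and stationary density of $Z^N$.

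**Step 4: the remaining node.** Choose a smooth $F:\mathbb T^{p-1}\to\mathbb T$ equal to $x_u^j$ on $B_j$. Let $q(x_u\mid z)$ be a smooth positive density concentrated near $F(z)$, and put $\rho=\rho_Zq$. Define $b_u$ by

$$\partial_u(b_u\rho)=\tfrac12\Delta\rho-\operatorname{div}_z(b_Z\rho).$$

For each $z$, the right side integrates to zero over $x_u$, because $\rho_Z$ is stationary. So a smooth periodic solution exists.

The unit-noise model with drift $(b_Z,b_u)$ has stationary density $\rho$, and $u$ has no children in it. At each sample time, $X_u$ is close to $F(Z)$ with high probability. Its sampled law therefore approximates that of $(x^I,\dots,x^{I+n})$.

For open rejection regions, the claim about tests follows from the portmanteau theorem. For a union of grid cells, apply this to its interior. The boundary has probability zero under every model (1). ∎

### S2.7 Proof of Proposition 1

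Let $s(x)=\operatorname{sign}(\sin x)$. In the alternative, the $U_t$ are independent and uniform, and $V_{t+1}$ has conditional density $1+\frac14s(U_t)s(\cdot)$.

To define the null models, split $\mathbb T$ into $J$ equal arcs. On each arc, let $e$ take the values $+1$ and $-1$ on the two halves, in an independent random order. Given $e$, let $V_{t+1}$ and $U_t$ be drawn independently from the density $1+\frac12e(V_t)s(\cdot)$.

In each null model, $V$ is autonomous with uniform stationary law, and the density bounds hold. The joint density of the sample is

$$\prod_{t<n}\Big(1+\tfrac12e(V_t)s(V_{t+1})\Big)\prod_{t\le n}\Big(1+\tfrac12e(V_t)s(U_t)\Big).$$

When $V_0,\dots,V_n$ lie in distinct arcs, the signs $e(V_t)$ are independent and symmetric. Averaging over $e$ then gives $\prod_{t<n}\big(1+\frac14s(U_t)s(V_{t+1})\big)$, which is the density of the alternative.

Under the alternative, the arcs are distinct with probability tending to one as $J\to\infty$. The mixtures of null laws therefore converge to the alternative in total variation. Every level-$\alpha$ test thus has power at most $\alpha$. ∎
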